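# When do short simulations beat exact minimum-distance estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simulated nonparametric minimum-distance estimator of Martinoli (2025) runs an independent simulation at each point of a grid, regresses the resulting distances on a sieve, and minimizes the fit. We ask whether it can be more accurate than the exact minimum-distance estimator it is meant to approximate. We consider smooth, correctly specified models, distances given by a norm, and a spline sieve on a sufficiently fine grid. The simulated series are much shorter than the observed one, but long enough for a Gaussian approximation. In this regime the estimator is root-$N$ normal, and simulation noise acts as a weighting operator. If the norm comes from an inner product, the determinant of the asymptotic variance is strictly smaller than that of the exact estimator, unless the latter is already optimally weighted. Among norm distances between the laws of a fixed number of consecutive observations, only inner-product distances have this property: every other one loses precision in some finite-valued ergodic model. For any norm, an exponential transformation of the distances brings the variance arbitrarily close to the optimally weighted bound.

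**Keywords:** Simulated minimum-distance; sieve estimation; efficiency; maximum mean discrepancy.

**JEL classification:** C13; C14; C15

## 1 Introduction

Simulation is usually regarded as a source of inefficiency. With $N$ observed and $M$ simulated data points, the simulated method of moments and indirect inference multiply the variance of their exact counterparts by $1+N/M$ (McFadden, 1989; Duffie and Singleton, 1993; Gouriéroux, Monfort, and Renault, 1993). Briol et al. (2019) find a similar inflation for the maximum mean discrepancy (MMD). These results assume that the same shocks are used at all parameter values.

Martinoli (2025) considers models in which the shocks cannot be reused. His simulated nonparametric minimum-distance (SNPMD) estimator draws a fresh series at each grid point, computes its distance from the data in the metric of Gray (1988), and minimizes a sieve regression of these distances on the parameter. His error bound is governed by $(N\wedge M)^{-1/2}$, so it also recommends long simulations. His Table 1, however, points the other way. With $N=500$ and a quadratic sieve, cutting $M$ from 500 to 250 lowers the two root mean squared errors from 0.137 and 0.143 to 0.117 and 0.086. We do not try to explain those particular numbers, but they suggest a question. *Can a short simulation be better than an infinitely long one, and for which distances is this guaranteed?*

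We answer it for smooth, correctly specified models that admit a Gaussian approximation, using a spline sieve on a fine grid. There are four results.

First, the SNPMD estimator is root-$N$ normal over a range of lengths $M=o(N)$ (Theorem 9). In regular cases the range includes $M=N^a$ for every $a\in(1/2,1)$, provided the spline degree is large enough.

Second, for an inner-product distance such as an MMD, the determinant of the asymptotic variance is strictly below that of the exact estimator, unless no reweighting could improve on the latter (Theorem 11).

Third, among norm distances based on a fixed number of consecutive observations, this guarantee characterizes inner-product distances. Any other, including a truncated Gray distance of dimension at least two, loses in some model. On the other hand, every such distance of dimension at least two gains an arbitrarily large factor in suitable models (Theorem 13).

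Fourth, for any norm, regressing an exponential transformation of the distance removes as much of the remaining inefficiency as desired (Theorem 14).

The closest earlier work is as follows. Bernton et al. (2019) study the minimizer of the expected Wasserstein distance, which is the target of a regression like ours. They prove consistency and recover the limit law of the exact estimator when $M$ grows sufficiently fast. Forneron and Ng (2018) analyze a benefit of simulated samples of finite length, namely the removal of second-order bias, whereas the gain found here is in the first-order variance. Gallant and Tauchen (1996), Carrasco and Florens (2000), Nickl and Pötscher (2010) and Frazier (2020) obtain efficiency by choosing the criterion or its weights.

Two ideas used below come from elsewhere. The mechanism of Theorem 14 is that of approximate Bayesian computation with a small tolerance, which Li and Fearnhead (2018) prove efficient for fixed-dimensional summaries with densities. Our version allows infinite-dimensional statistics without densities and $M=o(N)$. The final inequality in the proof of Theorem 11 is known in finite dimension from the study of weighted least squares by Bryan, Zhou, and Li (2024). To our knowledge, it has not been observed that simulation noise produces such weights, or that the resulting guarantee characterizes inner products.

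The gain has a cost. Each simulation is short, but the grid is large, and the total number of simulated observations far exceeds $N$. We do not optimize this number.

Section 2 illustrates the effect. Section 3 sets up the framework, Section 4 states the results, and Section 5 concludes. The proofs are in Section 6.

## 2 Simulation noise as a weighting device

Suppose that each observation consists of two independent Gaussian measurements of $\theta$, with standard deviations $\sigma_1$ and $\sigma_2$. Compare observed and simulated sample means in the norm $w_1|x_1|+w_2|x_2|$, with $w_1>w_2$. The exact estimator minimizes $\sum_jw_j|\bar y_j-\theta|$. It equals $\bar y_1$ and has asymptotic variance $\sigma_1^2$.

With fresh simulations, the regression targets the expected distance given the data. Its derivative is

$$\sum_{j=1}^2w_j\left\{2\Phi\left(\frac{\sqrt M(\theta-\bar y_j)}{\sigma_j}\right)-1\right\},$$

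where $\Phi$ is the standard normal distribution function. The root lies between $\bar y_1$ and $\bar y_2$, where the arguments of $\Phi$ are $O_{\mathbb P}(\sqrt{M/N})$. If $M=o(N)$ we can linearize. The root is then asymptotically the average of the $\bar y_j$ with weights $w_j/\sigma_j$, and its asymptotic variance is

$$\frac{w_1^2+w_2^2}{(w_1/\sigma_1+w_2/\sigma_2)^2}.$$

Take $w=(2,1)$ and $\sigma_1=1$, so that the exact estimator has variance 1. The expression above equals $5/9$ when $\sigma_2=1$, and it tends to $0$ as $\sigma_2\to0$. The simulations thus reweight the measurements although no variance is ever estimated. As $\sigma_2\to\infty$, however, it tends to $5/4$. Whether such a loss can occur depends on the geometry of the distance.

## 3 Econometric framework

### 3.1 Distances

Let $(B,\|\cdot\|)$ be a real separable Banach space. A stationary process distribution $\rho$ is represented by $\mu(\rho)\in B$, and

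$$D(\rho,\rho')=\|\mu(\rho)-\mu(\rho')\|.$$

A series of length $N$ yields an estimate $\widehat\mu_N$ of $\mu(\rho)$. We write $|\cdot|$ for the Euclidean norm.

**Example 1.** [Gray's distance] Take Borel sets $A_j\subset\mathbb R^{q_j}$ and summable weights $w_j>0$. Let $B$ be the sequence space with norm $\sum_jw_j|x_j|$, and let $\mu(\rho)=(\rho(A_j))_j$. The estimate consists of the empirical frequencies, set to zero when $q_j>N$.

**Example 2.** [Window distances] For a bounded measurable $\chi:\mathbb R^q\to B$, let

$$\mu(\rho)=\mathbb E_\rho\,\chi(y_1,\dots,y_q),\qquad\widehat\mu_N=\frac1{N-q+1}\sum_{n=1}^{N-q+1}\chi(y_n,\dots,y_{n+q-1}).$$

If $B$ is a Hilbert space, $D$ is an MMD. The choice $\chi(y)=1\{y\le\cdot\}\in L^1[0,1]$ gives the Wasserstein distance of order one on $[0,1]$. Gray's distance, truncated to finitely many terms as it is in practice, is also a window distance.

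### 3.2 Data generating process

The model is $\{\rho_\theta:\theta\in\Theta\}$ with $\Theta=[0,1]^d$. The data come from $\rho_{\theta^\star}$, with $\theta^\star$ in the interior of $\Theta$. Let $\mu_\theta=\mu(\rho_\theta)$, and let $\widehat\mu_{M,\theta}$ be computed from a simulated series of length $M$. Put

$$Z_N=\sqrt N(\widehat\mu_N-\mu_{\theta^\star}),\qquad G_{M,\theta}=\sqrt M(\widehat\mu_{M,\theta}-\mu_\theta).$$

The sieve consists of tensor-product splines of a fixed degree $r\ge2$, with simple knots dividing each axis into $k$ equal intervals. Each interval is divided again into $n_0\ge r+1$ equal parts. The midpoints of these parts define a full factorial grid $\theta_1,\dots,\theta_P$, with $P=(kn_0)^d$. One series is simulated at each grid point, independently of the others and of the data.

For fixed $c\in(0,\infty]$, define

$$\ell_c(t)=c(1-e^{-t/c})\quad(c<\infty),\qquad\ell_\infty(t)=t,$$

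and

$$Y_i=\ell_c\left(\sqrt M\,\|\widehat\mu_{M,\theta_i}-\widehat\mu_N\|\right).$$

Let $\Pi Y$ be the ordinary least squares fit of the $Y_i$ on the sieve, and let $\widehat\theta_c$ be a measurable minimizer of $\Pi Y$ over $\Theta$. The SNPMD estimator is $\widehat\theta=\widehat\theta_\infty$. Finite values of $c$ are needed only for Theorem 14.

Throughout, $C$ denotes constants that do not depend on $N,M,k,P$ or $\theta$.

**Assumption 3.** *The map $\theta\mapsto\mu_\theta$ is Lipschitz, and $\mu_\theta\ne\mu_{\theta^\star}$ for $\theta\ne\theta^\star$. There is an injective linear map $J:\mathbb R^d\to B$ such that*

$$\|\mu_\theta-\mu_{\theta^\star}-J(\theta-\theta^\star)\|\le C|\theta-\theta^\star|^2.$$

By compactness, this implies

$$\|\mu_\theta-\mu_{\theta^\star}\|\ge|\theta-\theta^\star|/C.\tag{3.1}$$

The population distance therefore has a kink at $\theta^\star$, and the differentiability condition in Martinoli (2025, Assumption 17) is not available.

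**Assumption 4.** *The sampling errors satisfy the following conditions.*

1. *$Z_N$ converges in distribution to a centered Gaussian element $G$ of $B$, and $\sup_{M,\theta}\mathbb E\|G_{M,\theta}\|^2<\infty$.*
2. *Let $\mathcal G$ be the $L^2$-closure of $\{x^*(G):x^*\in B^*\}$. There is $S\in\mathcal G^d$ with $Jh=\mathbb E[(h'S)G]$ for all $h\in\mathbb R^d$.*
3. *For the chosen $c$ and some $\alpha\in(0,1]$,*
$$\sup_{x\in B}\big|\mathbb E\ell_c(\|x+G_{M,\theta}\|)-\mathbb E\ell_c(\|x+G\|)\big|\le C\big(M^{-1/2}+|\theta-\theta^\star|\big)^\alpha.$$

We write $B_0$ for the support of $G$, which is a closed subspace containing the range of $J$. We also put $\mathcal I=\mathbb E[SS']$.

*Remark 5.* Condition 2 says that the limiting statistic carries finite information $\mathcal I$ about $\theta$. It is automatic if $B$ is finite-dimensional and $G$ has an invertible covariance $\Sigma$. In that case $\mathcal I^{-1}=(J'\Sigma^{-1}J)^{-1}$ is the variance of the optimally weighted method of moments. In general, every $X\in\mathcal G^d$ with $\mathbb E[XS']=I$ satisfies $\operatorname{Var}X=\mathcal I^{-1}+\operatorname{Var}(X-\mathcal I^{-1}S)$. We therefore call $\mathcal I^{-1}$ the efficiency bound for the statistic $\widehat\mu_N$.

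The next lemma gives primitive conditions for the other two parts. Its hypotheses on the model hold, for instance, for a Gaussian MA(1) process with coefficient in a compact subinterval of $(-1,1)$. For Gray's distance, write $\sigma_j^2=\operatorname{Var}G_j$.

**Lemma 6.** *Suppose that all $\rho_\theta$ are $m$-dependent for a fixed $m$. Suppose also that, for every $n$, the laws of $n$ consecutive observations under $\theta$ and $\theta^\star$ are within $Cn|\theta-\theta^\star|$ in total variation. Then Assumptions 4(1) and 4(3) hold with $\alpha=1/3$ in each of these cases:*

1. *$D$ is a window distance, $B$ is finite-dimensional or a Hilbert space, and $c$ is arbitrary.*
2. *$D$ is Gray's distance, $\sum_jw_jq_j^2<\infty$, and $c=\infty$.*

*Every $\alpha<1$ is allowed in case 1 if $B$ is a Hilbert space and $\dim B_0\ge3$. The same is true in case 2 if there are finitely many terms and all $\sigma_j>0$.*

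## 4 Theoretical results

Our benchmark is the exact estimator $\widetilde\theta\in\arg\min_\theta\|\widehat\mu_N-\mu_\theta\|$. Under Assumptions 3 and 4(1),

$$\sqrt N(\widetilde\theta-\theta^\star)\Rightarrow\widetilde h=\arg\min_h\|G-Jh\|$$

whenever this minimizer is almost surely unique. This is classical (Pollard, 1980): by (3.1) the left side is bounded by $C\|Z_N\|$, and any joint limit point with $Z_N$ minimizes $\|G-Jh\|$. By symmetry $\widetilde h$ is centered. We put $\widetilde V=\operatorname{Var}\widetilde h$.

The next assumption describes the short-simulation regime.

**Assumption 7.** *Let $\gamma=\sqrt{M/N}$ and $\kappa=k/\sqrt M$. As $N\to\infty$,*

$$\gamma\to0,\qquad\kappa^{-r}+\kappa M^{-\alpha/2}+\kappa k^dP^{-1/2}=o(\gamma).$$

*Remark 8.* Take $M\asymp N^a$, $k\asymp M^{1/2+\alpha/(2r+2)}$, and $P$ a sufficiently large power of $N$. Then Assumption 7 holds if

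$$\frac{r+1}{r+1+\alpha r}<a<1.$$

When every $\alpha<1$ is allowed, cubic splines admit any $a\in(4/7,1)$, and higher degrees admit any $a\in(1/2,1)$.

Below $M\asymp\sqrt N$, even the regression function can have its minimum too far from $\theta^\star$. Suppose we match sample means in the model $\mathcal N(\theta,\theta^2)$, $\theta>0$. The first-order condition for the expected distance is $2\Phi(u)-1+2\Phi'(u)/\sqrt M=0$, with $u=\sqrt M(1-\bar y/\theta)$. Its solution is $\theta=\bar y\{1-M^{-1}+O(M^{-2})\}$.

**Theorem 9.** *Under Assumptions 3, 4 and 7, there is a bounded linear map $L_c:B\to\mathbb R^d$, unique on $B_0$, such that*

$$L_c\,\mathbb E[TG]=\operatorname{Cov}\big(ST,\ \ell_c(\|G\|)\big)\qquad\text{for all }T\in\mathcal G.\tag{4.1}$$

*The matrix $L_cJ$ is positive definite, and for any such map*

$$\sqrt N(\widehat\theta_c-\theta^\star)=(L_cJ)^{-1}L_cZ_N+o_{\mathbb P}(1)\Rightarrow\mathcal N(0,V_c),$$

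*where $V_c=\operatorname{Var}\{(L_cJ)^{-1}L_cG\}$.*

The matrix $V_c$ depends only on $c$, $J$, the norm and the law of $G$. By Remark 5, $V_c\succeq\mathcal I^{-1}$. We write $V=V_\infty$ for the variance of the SNPMD estimator. For Gray's distance, the weights found in Section 2 are the general answer.

**Corollary 10.** *Under the assumptions of Theorem 9, let $D$ be Gray's distance and $c=\infty$. Put $J_j=\nabla_\theta\rho_\theta(A_j)|_{\theta^\star}$. Then, with sums over the $j$ for which $\sigma_j>0$,*

$$\sqrt N(\widehat\theta-\theta^\star)=\Big(\sum_j\frac{w_j}{\sigma_j}J_jJ_j'\Big)^{-1}\sum_j\frac{w_j}{\sigma_j}J_jZ_{N,j}+o_{\mathbb P}(1).$$

We now compare $V$ with $\widetilde V$.

**Theorem 11.** *Let Assumptions 3 and 4 hold with $c=\infty$, and suppose that the norm on $B_0$ comes from an inner product. Let $\Sigma$ be the covariance operator of $G$ on $B_0$. Then*

$$V=(J^*WJ)^{-1}J^*W\Sigma WJ(J^*WJ)^{-1},$$

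*where*

$$W=g(\Sigma),\qquad g(\lambda)=\int_0^\infty\frac{\det(I+t\Sigma)^{-1/2}}{1+t\lambda}\,\frac{dt}{\sqrt t}.$$

*Moreover,*

$$\det V\le\det\widetilde V,$$

*with equality if and only if $\widetilde V=\mathcal I^{-1}$.*

For one parameter, short simulations thus strictly reduce the variance whenever a reduction is possible. For several parameters, they reduce the volume of asymptotic confidence ellipsoids. It matters that the distance is not squared, since $\mathbb E\|x+G\|^2=\|x\|^2+\mathbb E\|G\|^2$ involves no reweighting.

*Remark 12.* The determinant cannot be replaced by the matrix order. Consider a Gaussian location model in Euclidean $\mathbb R^3$, with $\Sigma$ diagonal and with distinct positive entries. Let $x=(1,1,1)'$ and let the columns of $J$ be $x$ and $\Sigma x$. Since $\Sigma x$ lies in the range of $J$, the vector $x$ uniquely minimizes $y'\Sigma y$ subject to $J'y=J'x$. For the linear combination $x'J\theta$, the exact estimator uses $y=x$, while the SNPMD estimator uses some $y$ in the range of $WJ$. These agree only if $1/g$ is affine on the three eigenvalues. The Cauchy–Schwarz inequality gives $gg''>2(g')^2$, so $1/g$ is strictly concave. Hence this linear combination is estimated less precisely.

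For the converse, fix a window distance. Let $\mathcal E\subset B$ be the span of the differences $\mu(\rho)-\mu(\rho')$ over stationary processes taking finitely many values. Call a model *elementary* if:

- it has one parameter, and its processes are stationary and ergodic with values in a common finite set;
- Assumptions 3 and 4 hold with $c=\infty$;
- $\widetilde h$ is almost surely unique.

**Theorem 13.** *Let $D$ be a window distance.*

1. *We have $V\le\widetilde V$ in every elementary model if and only if the norm on $\mathcal E$ comes from an inner product.*
2. *If $\dim\mathcal E\ge2$, the infimum of $V/\widetilde V$ over elementary models is zero.*

The unit ball of a truncated Gray distance is a polytope. If $\dim\mathcal E\ge2$, this distance therefore admits both strict losses and arbitrarily large gains.

Our last result shows how to avoid the losses. Transforming the distance by $\ell_c$ leaves the exact estimator unchanged, but it changes the regression.

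**Theorem 14.** *Suppose that Assumptions 3 and 4 hold for all sufficiently small $c$. Whatever the norm, $V_c\to\mathcal I^{-1}$ as $c\downarrow0$.*

The limits are taken in order: first $N\to\infty$ under Assumption 7, and then $c\downarrow0$. The procedure uses only the scalar distances already computed for the SNPMD estimator.

## 5 Conclusion

Fresh shocks make the simulated objective function rugged, but they also have approximately the covariance of the sampling error in the data. When the simulations are short, regression turns that covariance into weights. Under our assumptions, these weights never increase the determinant of the variance for an inner-product distance, and no other window distance offers that guarantee. After an exponential transformation, they approach the optimal weights for every norm.

We have not treated misspecified models or global polynomial sieves, and Theorem 13 does not cover windows of unbounded length. It also remains open whether the comparison in Theorem 11 holds when $M/N$ tends to a positive constant.

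## 6 Proofs

We use three standard facts about centered Gaussian elements of separable Banach spaces (Bogachev, 1998, Chapters 2–3).

- The norm $\|G\|$ has all moments, and $B_0$ is the closure of $\{\mathbb E[TG]:T\in\mathcal G\}$.
- (Cameron–Martin) For $T\in\mathcal G$ and measurable $f\ge0$, we have $\mathbb Ef(G+\mathbb E[TG])=\mathbb E[e^{T-\mathbb ET^2/2}f(G)]$.
- (Anderson) If $R$ is centered Gaussian, then $\mathbb P(\|R+tx\|\le s)$ is nonincreasing in $|t|$.

We omit the subscript $c$ when it is fixed. Note that $\ell$ is increasing and 1-Lipschitz.

### 6.1 Proof of asymptotic normality

Define

$$\phi(x)=\mathbb E\,\ell(\|x+G\|),\qquad\Lambda(x)=\mathbb E[S\,\ell(\|x+G\|)].$$

Both maps are Lipschitz on $B$, and $\Lambda(0)=0$ by symmetry.

**Lemma 15.** *Under Assumptions 3 and 4:*

1. *The function $u\mapsto\phi(x+Ju)$ is smooth, with gradient $\Lambda(x+Ju)$. Each derivative of positive order is bounded uniformly in $(x,u)$.*
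2. *There is a bounded linear $L:B\to\mathbb R^d$ such that $\Lambda(tx)/t\to Lx$ as $t\downarrow0$, for every $x\in B_0$. It satisfies (4.1).*
3. *For nonzero $T\in\mathcal G$, we have $\operatorname{Cov}(T^2,\ell(\|G\|))>0$ and $\phi(\mathbb E[TG])>\phi(0)$.*

*In particular, $LJ$ is positive definite and $\phi(Ju)$ is uniquely minimized at $u=0$.*

*Proof.* The Cameron–Martin formula gives

$$\phi(x+Ju)=\mathbb E\big[e^{u'S-u'\mathcal Iu/2}\,\ell(\|x+G\|)\big].$$

A derivative of positive order at $u=0$ therefore has the form $\mathbb E[p(S)\ell(\|x+G\|)]$, where $p$ is a polynomial with $\mathbb Ep(S)=0$. After subtracting the constant $\ell(\|x\|)$, we can bound it by $\mathbb E[|p(S)|\,\|G\|]$. Since $x$ is arbitrary, this proves part 1.

Now let $\mathbb ET^2=1$ and $x=\mathbb E[TG]$. Then $x\ne0$ and

$$G=Tx+R,\tag{6.1}$$

where $R$ is centered Gaussian and independent of $T$.

The one-sided derivative $\nu(z)=\lim_{t\downarrow0}(\|G+tz\|-\|G\|)/t$ is sublinear and 1-Lipschitz in $z$. The convex function $t\mapsto\|tx+R\|$ is almost surely differentiable at $t=T$, so $\nu(-x)=-\nu(x)$ almost surely. Using a countable dense set of such directions, we find that $\nu$ is almost surely odd on $B_0$, and hence linear there. Dominated convergence gives the limit in part 2, with

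$$Lz=\mathbb E[S\,\ell'(\|G\|)\,\nu(z)],\qquad z\in B_0.\tag{6.2}$$

Extend $L$ to $B$ by the Hahn–Banach theorem. The vector $Lx$ is the mixed derivative of $\phi(tx+Ju)$ in $t$ and $u$ at zero. Computing it from the Cameron–Martin formula for $tT+u'S$ gives (4.1).

For part 3, use (6.1) and put $f(t)=\mathbb E\ell(\|tx+R\|)$. This continuous function is even, and nondecreasing in $|t|$ by Anderson's inequality. It is nonconstant because $f(t)\to\sup\ell>f(0)$ as $t\to\infty$. Hence $\operatorname{Cov}(T^2,f(T))>0$. For $s\ne0$ and every $t>0$, we also have $\mathbb P(|T+s|>t)>\mathbb P(|T|>t)$. Thus $\phi(sx)=\mathbb Ef(T+s)>\phi(0)$.

The final assertions follow by taking $T=u'S$, since $LJ$ is symmetric by (4.1). Q.E.D.

**Lemma 16.** *The least squares fit has the following properties.*

1. *Let $\theta\in\Theta$ and let $p$ be a polynomial of degree at most $r$. Suppose that $|y_i-p(\theta_i)|\le\sum_{s=0}^{r+1}a_s|\theta_i-\theta|^s$ for all $i$, with $a_s\ge0$. Then*
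$$|\Pi y(\theta)-p(\theta)|+k^{-1}|\nabla\Pi y(\theta)-\nabla p(\theta)|\le C\sum_sa_sk^{-s}.$$
2. *If the $\varepsilon_i$ are independent and centered, with variances at most $C$, then*
$$\mathbb E\sup_\Theta\big(|\Pi\varepsilon|+k^{-1}|\nabla\Pi\varepsilon|\big)^2\le Ck^{2d}/P.$$

*Proof.* We use the standard banded-matrix argument (Demko, 1977). First let $d=1$. Let $\psi$ be the vector of the $k+r$ uniform B-splines restricted to $[0,1]$, and put $Q=n_0^{-1}\sum_i\psi(\theta_i)\psi(\theta_i)'$.

On each knot interval, the $r+1$ active B-splines form a basis of the polynomials of degree at most $r$. Their discrete Gram matrix does not depend on $k$ or on the interval. It is positive definite for each $n_0\ge r+1$, and it has a positive definite limit as $n_0\to\infty$. Summing over intervals shows that the spectrum of $Q$ lies in $[1/C,C]$.

Since $Q$ is banded, the series $Q^{-1}=C^{-1}\sum_{j\ge0}(I-Q/C)^j$ shows that the entries of $Q^{-1}$ decay geometrically away from the diagonal. Taking tensor products, we obtain in any dimension

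$$\Pi y(\theta)=n_0^{-d}\sum_i\mathcal K(\theta,\theta_i)y_i,\qquad|\mathcal K(\theta,\theta_i)|+k^{-1}|\nabla_\theta\mathcal K(\theta,\theta_i)|\le Ce^{-k|\theta-\theta_i|/C}.$$

The fit reproduces $p$, and each cell contains $n_0^d$ grid points. Summing over cells proves part 1.

For part 2, the fitted coefficient vector has dimension $(k+r)^d$ and covariance at most $Cn_0^{-d}I$. Its expected squared norm is therefore at most $Ck^{2d}/P$. Finally, $|\psi|+k^{-1}|\nabla\psi|\le C$. Q.E.D.

*Proof of Theorem 9.* We work in the coordinate $u=\sqrt M(\theta-\theta^\star)$, in which the knot spacing $1/k$ becomes $1/\kappa$. Assumption 7 implies $\kappa\to\infty$. Put

$$v=\gamma Z_N,\qquad\bar\mu(u)=\sqrt M(\mu_\theta-\mu_{\theta^\star}).$$

Then $Y_i=F(u_i)+\varepsilon_i$, where

$$F(u)=\mathbb E\big[\ell(\|\bar\mu(u)-v+G_{M,\theta}\|)\mid\text{data}\big].$$

Given the data, the $\varepsilon_i$ are independent and centered, with variances at most $\sup\mathbb E\|G_{M,\theta}\|^2$. By Lemma 16(2), both $\Pi\varepsilon$ and its gradient in $u$ are uniformly $o_{\mathbb P}(\gamma)$.

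*Step 1: local approximation.* Assumptions 3 and 4(3) give, on the whole rescaled parameter space,

$$|F(u)-\phi(Ju-v)|\le CM^{-\alpha/2}(1+|u|^2).$$

Fix a radius $u_0$ and let $|u|\le u_0$. Let $p$ be the Taylor polynomial of degree $r$ of $\phi(J\,\cdot-v)$ at $u$. By Lemma 15(1), with a constant depending on $u_0$,

$$|F(u_i)-p(u_i)|\le C|u_i-u|^{r+1}+CM^{-\alpha/2}(1+|u_i-u|^2).$$

By Lemma 16(1), the errors in the value and in the gradient of $\Pi F$ are at most $C(\kappa^{-r}+\kappa M^{-\alpha/2})$. Consequently,

$$\sup_{|u|\le u_0}\Big\{|\Pi Y(u)-\phi(Ju-v)|+|\nabla\Pi Y(u)-\Lambda(Ju-v)|\Big\}=o_{\mathbb P}(\gamma).\tag{6.3}$$

*Step 2: localization.* We work on the event $\|v\|\le1$, whose probability tends to one. By (3.1), $\|\bar\mu(u)\|\ge|u|/C$.

If $c=\infty$, the Lipschitz property of $\mu_\theta$ gives $|F(u_i)-\|\bar\mu(u)\||\le C(1+|u_i-u|)$. Lemma 16(1), applied with a constant polynomial, yields $\Pi F(u)\ge|u|/C-C$.

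If $c<\infty$, split the expectation according to whether $\|G_{M,\theta_i}-v\|$ exceeds $\|\bar\mu(u_i)\|/2$. Markov's inequality gives

$$0\le c-F(u_i)\le\frac C{1+|u_i|}\le\frac{C(1+|u_i-u|)}{1+|u|}.$$

Lemma 16(1) then yields $\Pi F(u)\ge c-C/(1+|u|)$.

Since $\phi(0)<c$, in both cases there are $u_0,\eta>0$ such that, with probability tending to one, $\Pi Y\ge\phi(0)+\eta$ on $\{|u|\ge u_0\}$. On $\{|u|\le u_0\}$, (6.3) shows that $\Pi Y$ converges uniformly in probability to $\phi(Ju)$. By Lemma 15, $\widehat u=\sqrt M(\widehat\theta_c-\theta^\star)$ tends to zero in probability.

*Step 3: linearization.* With probability tending to one, $\widehat u$ is an interior minimum of a $C^1$ function. Hence (6.3) gives

$$\Lambda(J\widehat u-v)=o_{\mathbb P}(\gamma).\tag{6.4}$$

Since $\Lambda$ is Lipschitz, $\Lambda(J\widehat u)=O_{\mathbb P}(\gamma)$. Since $\Lambda(Ju)=LJu+O(|u|^2)$ and $LJ$ is invertible, $\widehat u=O_{\mathbb P}(\gamma)$.

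It follows that $x_N=J\widehat u/\gamma-Z_N$ is tight and that all its weak limit points are concentrated on $B_0$. The maps $x\mapsto\Lambda(\gamma x)/\gamma-Lx$ have a common Lipschitz constant and tend to zero pointwise on $B_0$. By the extended continuous mapping theorem, applied along subsequences, their values at $x_N$ tend to zero in probability. Together with (6.4), this gives $Lx_N=o_{\mathbb P}(1)$. The result follows because $\widehat u/\gamma=\sqrt N(\widehat\theta_c-\theta^\star)$. Q.E.D.

*Proof of Corollary 10.* If $\sigma_j=0$, then $x_j=0$ on $B_0$. Thus, almost surely, $\nu(x)=\sum_jw_j\operatorname{sign}(G_j)x_j$ on $B_0$. For $\sigma_j>0$, joint normality and $\mathbb E[SG_j]=J_j$ give $\mathbb E[S\operatorname{sign}(G_j)]=\sqrt{2/\pi}\,J_j/\sigma_j$. By (6.2),

$$Lx=\sqrt{2/\pi}\sum_{j:\sigma_j>0}w_jJ_jx_j/\sigma_j.\tag{6.5}$$

This formula defines a bounded map on all of $B$, because $|J_j|\le\sigma_j(\operatorname{tr}\mathcal I)^{1/2}$. Q.E.D.

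### 6.2 Proof of the variance reduction

*Proof of Theorem 11.* We work in the Hilbert space $B_0$, on which $\Sigma$ is injective and has finite trace. Put

$$\Delta_t=\det(I+t\Sigma)^{-1/2},\qquad W_t=t(I+t\Sigma)^{-1}.$$

We have $\sqrt{2\pi}\,\|x\|=\int_0^\infty(1-e^{-t\|x\|^2/2})t^{-3/2}dt$. Gaussian integration in an eigenbasis of $\Sigma$ then gives

$$\sqrt{2\pi}\,\phi(x)=\int_0^\infty\big(1-\Delta_te^{-\langle x,W_tx\rangle/2}\big)t^{-3/2}dt.$$

The function $\|W_t\|\Delta_tt^{-3/2}$ is integrable. Indeed, $\|W_t\|\le t$ always, $\Delta_t=O(1/t)$ if $\dim B_0\ge2$, and $W_t$ is bounded in $t$ if $\dim B_0=1$. We may therefore differentiate under the integral:

$$\sqrt{2\pi}\,\Lambda(x)=\int_0^\infty J^*W_tx\;e^{-\langle x,W_tx\rangle/2}\,\Delta_t\,t^{-3/2}dt.$$

Dominated convergence gives $\sqrt{2\pi}\,L=J^*g(\Sigma)$, which proves the formula for $V$. Since $\widetilde h=(J^*J)^{-1}J^*G$, the same formula with $W=I$ gives $\widetilde V$.

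For a function $f$ that is positive and bounded on the eigenvalues of $\Sigma$, write $[f]=J^*f(\Sigma)J$. This matrix is positive definite. We claim that, if $f_1$ is increasing and $f_2$ is decreasing, then

$$\det[f_1f_2]\,\det[1]\le\det[f_1]\,\det[f_2].\tag{6.6}$$

A change of basis in $\mathbb R^d$ multiplies both sides by the same factor, so we may assume that $[f_1]$ and $[f_2]$ are diagonal. The entry $[f]_{ii}$ is the integral of $f$ against the spectral measure of $\Sigma$ at the vector $Je_i$. Chebyshev's inequality for oppositely ordered functions gives

$$[f_1f_2]_{ii}\,[1]_{ii}\le[f_1]_{ii}\,[f_2]_{ii}.$$

Multiplying over $i$ and applying Hadamard's inequality to $[f_1f_2]$ and $[1]$ proves (6.6).

The function $g$ is strictly decreasing, and $\lambda g(\lambda)$ is increasing. Applying (6.6) to the pairs $(\lambda g,g)$ and $(\lambda,g)$ yields

$$\det V=\frac{\det[\lambda g^2]}{(\det[g])^2}\le\frac{\det[\lambda g]}{\det[g]\,\det[1]}\le\frac{\det[\lambda]}{(\det[1])^2}=\det\widetilde V.$$

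Suppose that equality holds. Since $\lambda$ and $g$ are strictly monotone, each spectral measure in the second application must be a point mass. The range of $J$ is then spanned by eigenvectors, so $\Sigma J=J\Gamma$ for some matrix $\Gamma$. The map $T\mapsto\mathbb E[TG]$ is injective on $\mathcal G$, and hence $J^*G=\Gamma'S$. Thus $\widetilde h$ is linear in $S$. As $\mathbb E[\widetilde hS']=I$, we get $\widetilde h=\mathcal I^{-1}S$ and $\widetilde V=\mathcal I^{-1}$.

Conversely, if $\widetilde V=\mathcal I^{-1}$, then $V\succeq\mathcal I^{-1}$ forces equality. Q.E.D.

### 6.3 Proof of the characterization

We first construct enough models. For a finite set $\mathcal Y\subset\mathbb R$, consider the de Bruijn graph, in which each word $(a_1,\dots,a_q)\in\mathcal Y^q$ is an edge from $(a_1,\dots,a_{q-1})$ to $(a_2,\dots,a_q)$. A *circulation* is a real function $x$ on the edges whose inflow and outflow agree at every vertex. Write $\chi[x]=\sum_ex(e)\chi(e)$.

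Let $x$ be an integer circulation with total sum zero. For a large integer $b$, the circulation $b+x$ is positive. By Euler's theorem, it counts the edges of a closed walk of length $l=b|\mathcal Y|^q$, which can start at any prescribed vertex. Repeating periodically the walks for $b+x$ and for $b$ gives two stationary processes whose values of $\mu$ differ by $\chi[x]/l$. Thus $\chi[x]\in\mathcal E$.

Let $\mathcal E_{\mathbb Q}$ consist of the rational multiples of these vectors, over all finite $\mathcal Y$. The difference of two stationary $q$-dimensional marginals is a circulation with sum zero, and these circulations are defined by linear equations with integer coefficients. Hence $\mathcal E_{\mathbb Q}$ is dense in $\mathcal E$. We call a two-dimensional subspace spanned by elements of $\mathcal E_{\mathbb Q}$ a *rational plane*.

**Lemma 17.** *Let $G_0$ be a centered Gaussian vector whose support is a rational plane, and let $J_0\ne0$ lie in that plane. There is a stationary ergodic one-parameter model on a finite set that satisfies Assumptions 3 and 4, with $J$ a positive multiple of $J_0$ and $G$ a positive multiple of $G_0$.*

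*Proof.* Identify the plane with $\mathbb R^2$ through a basis $\chi[x_1],\chi[x_2]$, where $x_1,x_2$ are integer circulations with sum zero on a common alphabet.

The convex cone generated by $\{\xi\xi':\xi\in\mathbb Z^2\}$ is dense in the positive semidefinite cone, so it contains every positive definite matrix. There is therefore a symmetric, finitely supported law $p$ on $\mathbb Z^2$ whose covariance $\Gamma$ is proportional to that of $G_0$. Let $\theta^\star=1/2$. For small $\eta>0$,

$$p_\theta(\xi)=p(\xi)\{1+\eta(\theta-\theta^\star)J_0'\Gamma^{-1}\xi\}$$

is a law with the same support and with mean $\eta(\theta-\theta^\star)J_0$.

To each $\xi$ in the support, assign a closed walk with edge counts $b+\xi_1x_1+\xi_2x_2$. Use the same $b$ and the same starting vertex for all of them. Concatenate the walks corresponding to independent draws $\xi^{(j)}\sim p_\theta$, start at a uniform position in the first walk, and read the first letter of each edge. The pair consisting of the current draw and the position in its walk is a stationary irreducible finite Markov chain. The resulting process is thus stationary and ergodic, and its windows are the successive edges.

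The sum of $\chi$ over one walk is a constant plus $\xi$. Hence $\mu_\theta$ is a constant plus $l^{-1}\eta(\theta-\theta^\star)J_0$, which gives Assumption 3. With $n=\lceil M/l\rceil$,

$$G_{M,\theta}=(ln)^{-1/2}\sum_{j=1}^n\big(\xi^{(j)}-\mathbb E_\theta\xi\big)+O(M^{-1/2}),$$

where the remainder is bounded deterministically. The finite-dimensional case of Lemma 6, which is proved below for all Lipschitz test functions, applies to the independent draws. It gives Assumptions 4(1) and 4(3). Assumption 4(2) holds because $G$ is nondegenerate on the plane. Q.E.D.

*Proof of Theorem 13.* *Sufficiency in part 1.* Repeating a finite-valued sample periodically produces a stationary process whose value of $\mu$ is within $C/N$ of $\widehat\mu_N$. In an elementary model, the distance from $Z_N$ to $\mathcal E$ therefore tends to zero. So $B_0$ lies in the closure of $\mathcal E$, and Theorem 11 applies.

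For the remaining assertions, fix a rational plane. Its unit sphere contains at most countably many maximal line segments. Call $J\ne0$ *generic* if it is parallel to none of them. For generic $J$, the function $t\mapsto\|x+tJ\|$ has a unique minimizer for every $x$ in the plane.

Rescaling $J$ or $G$ multiplies $V$ and $\widetilde V$ by the same factor. By Lemma 17, the ratio $V/\widetilde V$ for any generic $J$ and any nondegenerate $G$ on the plane is attained in an elementary model.

*Necessity in part 1.* Suppose that $V\le\widetilde V$ in every elementary model. Take a generic $J$, and choose $R\ne0$ in the plane such that $\|R+tJ\|$ is minimized at $t=0$. For independent standard normals $X_1,X_2$ and $s>0$, let

$$G=X_1J+sX_2R.$$

Then $S=\widetilde h=X_1$, so

$$\widetilde V=1,\qquad V=1+(sLR/LJ)^2.$$

It follows that $LR=0$. By (4.1) with $T=X_2$,

$$\mathbb E\big[X_1X_2\|X_1J+sX_2R\|\big]=0\qquad\text{for every }s>0.$$

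By homogeneity and symmetry of the norm, for all $t_1,t_2>0$,

$$\int_0^\infty\!\!\int_0^\infty x_1x_2\big(\|x_1J+x_2R\|-\|x_1J-x_2R\|\big)e^{-t_1x_1^2-t_2x_2^2}\,dx_1dx_2=0.$$

In the variables $(x_1^2,x_2^2)$, this is the Laplace transform of a continuous function of polynomial growth. By uniqueness of Laplace transforms, the difference of norms vanishes identically. The reflection that fixes $J$ and sends $R$ to $-R$ is therefore an isometry of the plane.

We finish with a classical argument on isometry groups. There are infinitely many generic directions, so the compact group of linear isometries of the plane is infinite. In coordinates given by an invariant inner product, it is an infinite closed subgroup of $O(2)$, and so it contains all rotations. The norm on every rational plane is thus Euclidean. By density, the parallelogram law holds on $\mathcal E$, and the norm comes from an inner product (Jordan and von Neumann, 1935).

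*Part 2.* A rational plane exists because $\mathcal E_{\mathbb Q}$ is dense. Identify it with $\mathbb R^2$. Every norm on $\mathbb R^2$ has the form $\|x\|=\int|a'x|\,w(da)$, for a finite nonzero measure $w$ on a Euclidean unit half-circle (Schneider, 2014, Section 3.5). Put $\sigma_a^2=\operatorname{Var}(a'G)$. The computation leading to (6.5), followed by Minkowski's inequality, gives

$$\sqrt V\le\|J\|\Big/\int\frac{(a'J)^2}{\sigma_a}\,w(da).\tag{6.7}$$

Repeated bisection produces nested closed arcs of length $2^{-j}\pi$ and mass at least $2^{-j}/C$, shrinking to a point $a_0$. Let $e$ be a Euclidean unit vector orthogonal to $a_0$. On each of these arcs, $\int|a'e|^{-1}w(da)\ge1/C$. If one of the integrals were finite, $w$ would have no atom at $a_0$, and dominated convergence would send them to zero. They are therefore all infinite.

Choose a generic $J$, not parallel to $e$, with $\|e-J\|<\|e\|$. Then $a_0'J\ne0$, and $t_0=\arg\min_t\|e-tJ\|$ is nonzero. For $G=X_1e+sX_2J$ we have $\widetilde h=t_0X_1+sX_2$, so $\widetilde V\ge t_0^2$. As $s\downarrow0$, $\sigma_a$ decreases to $|a'e|$. By monotone convergence the denominator in (6.7) diverges, and $V\to0$. Q.E.D.

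### 6.4 Proof of efficiency

*Proof of Theorem 14.* Let $\omega_c=e^{-\|G\|/c}/\mathbb Ee^{-\|G\|/c}$. Define a self-adjoint operator $\Omega_c$ on $\mathcal G$ by $\langle\Omega_cT_1,T_2\rangle=\mathbb E[\omega_cT_1T_2]$. Then

$$\operatorname{Cov}\big(T_1T_2,\ell_c(\|G\|)\big)=c\,\mathbb E[e^{-\|G\|/c}]\,\langle(I-\Omega_c)T_1,T_2\rangle.$$

Lemma 15(3) gives $0\preceq\Omega_c\preceq I$. By (4.1), $L_cG$ is a positive multiple of $S_c=S-\Omega_cS$, where the operator acts on each coordinate. Since $L_cJ=\mathbb E[(L_cG)S']$,

$$(L_cJ)^{-1}L_cG=\big(\mathbb E[S_cS']\big)^{-1}S_c.\tag{6.8}$$

For every $\eta>0$ we have $\mathbb P(\|G\|\le\eta)>0$ and

$$\mathbb E[\omega_c\|G\|^2]\le4\eta^2+\frac{e^{-\eta/c}\,\mathbb E\|G\|^2}{\mathbb P(\|G\|\le\eta)}.$$

Hence $\mathbb E[\omega_c\|G\|^2]\to0$. For $T=x^*(G)$ with $x^*\in B^*$,

$$\|\Omega_cT\|_{L^2}^2\le\langle\Omega_cT,T\rangle\le\|x^*\|^2\,\mathbb E[\omega_c\|G\|^2]\to0.$$

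These variables are dense in $\mathcal G$ and the $\Omega_c$ are contractions, so $S_c\to S$ in $L^2$. Thus (6.8) converges in $L^2$ to $\mathcal I^{-1}S$, whose variance is $\mathcal I^{-1}$. Q.E.D.

### 6.5 Proof of the Gaussian approximation

*Proof of Lemma 6.* We use the usual Gaussian interpolation for locally dependent sums. Begin with a window distance on a Hilbert space. Put $s=m+q$ and $\delta=M^{-1/2}+|\theta-\theta^\star|$, and suppose $M\ge2q$. The constants below depend on $\chi$ only through $\sup\|\chi\|$, and not on $q$.

Write $U=G_{M,\theta}=\sum_nX_n$, where the $X_n$ are centered, $s$-dependent and bounded by $C/\sqrt M$. Let $\Sigma$ be the long-run covariance of $\chi$ under $\theta^\star$, and let $G\sim\mathcal N(0,\Sigma)$. There are at most $2s+1$ nonzero autocovariances. Each involves at most $2s$ observations and enters $\operatorname{Cov}U$ with a coefficient $1+O(s/M)$. The total variation hypothesis therefore gives, in trace norm,

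$$\|\operatorname{Cov}U-\Sigma\|_1\le Cs^2\delta.\tag{6.9}$$

Let $\varphi$ be smooth, with bounded derivatives of orders one to three. Define

$$\varphi_t(z)=\mathbb E\varphi(z+\sqrt{1-t}\,G),\qquad b(t)=\sup_z\big(\|\varphi_t''(z)\|+\|\varphi_t'''(z)\|\big).$$

Gaussian integration by parts gives

$$\frac d{dt}\mathbb E\varphi_t(\sqrt t\,U)=\frac1{2\sqrt t}\sum_n\mathbb E\,\varphi_t'(\sqrt t\,U)[X_n]-\frac12\operatorname{tr}\big(\mathbb E\varphi_t''(\sqrt t\,U)\,\Sigma\big).$$

Let $U_n$ and $\bar U_n$ be the sums of the $X_j$ over $|j-n|\le s$ and $|j-n|\le2s$, respectively. Then $X_n$ is independent of $U-U_n$, and $(X_n,U_n)$ is independent of $U-\bar U_n$. Taylor's formula yields

$$\begin{aligned}\mathbb E\,\varphi_t'(\sqrt t\,U)[X_n]&=\sqrt t\,\mathbb E\,\varphi_t''\big(\sqrt t(U-\bar U_n)\big)[X_n,U_n]+O\big(tb(t)s^2M^{-3/2}\big)\\&=\sqrt t\,\operatorname{tr}\big(\mathbb E\varphi_t''(\sqrt t\,U)\,\mathbb E[X_n\otimes U_n]\big)+O\big(tb(t)s^2M^{-3/2}\big).\end{aligned}$$

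Since $\sum_n\mathbb E[X_n\otimes U_n]=\operatorname{Cov}U$, (6.9) implies

$$|\mathbb E\varphi(U)-\mathbb E\varphi(G)|\le Cs^2\delta\int_0^1b(t)\,dt.\tag{6.10}$$

For $0<\eta\le1$, take $\varphi(z)=\ell\big(\sqrt{\|x+z\|^2+\eta^2}\big)$. It is within $\eta$ of $\ell(\|x+z\|)$, and its second and third derivatives are bounded by

$$C\big\{1+(\|x+z\|^2+\eta^2)^{-1}\big\}.\tag{6.11}$$

Thus $b(t)\le C\eta^{-2}$. Choosing $\eta=\delta^{1/3}\wedge1$ bounds the left side of Assumption 4(3) by $Cs^2\delta^{1/3}$.

In finite dimension, fix a Euclidean structure. Mollifying any 1-Lipschitz function at scale $\eta$ gives an error of at most $C\eta$ and $b(t)\le C\eta^{-2}$. The same bound therefore holds for all such functions, and in particular for any norm.

For Gray's distance, apply the scalar bound to each coordinate and sum with weights $w_j$. If $M<2q_j$, the error in coordinate $j$ is at most $\mathbb E|U_j|+\mathbb E|G_j|\le C\sqrt{q_j}\le Cq_j^2\delta^{1/3}$. The sum converges because $\sum_jw_jq_j^2<\infty$.

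For the improved exponent, we show that $b(t)\le C\min\{\eta^{-2},(1-t)^{-1}\}$, with $C$ now depending on the law of $G$. In the Hilbert case with $\dim B_0\ge3$, project (6.11) on three eigenvectors of $\Sigma$ with positive eigenvalues. The bound follows because $\sup_z\mathbb E|z+X|^{-2}<\infty$ for a nondegenerate Gaussian $X$ in $\mathbb R^3$. For a scalar coordinate with $\sigma_j>0$, move all but one of the derivatives onto the Gaussian density. In both cases, (6.10) with $\eta=\delta\wedge1$ gives an error of at most $C\delta\log(e/\eta)$, which is $O(\delta^\alpha)$ for every $\alpha<1$.

It remains to check Assumption 4(1). In the Hilbert and finite-dimensional cases, (6.9) gives bounded second moments and, at $\theta^\star$, tightness. For Gray's distance, both follow from $\mathbb EU_j^2\le Cq_j$ and $\sum_jw_j\sqrt{q_j}<\infty$. The central limit theorem for bounded, stationary, finitely dependent sequences identifies the finite-dimensional limits as Gaussian. Q.E.D.
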